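# One sparse sample for all powers of a transition matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** PageRank is a weighted sum of powers of a transition matrix, so a sample of that matrix is useful only if its error stays small under powering. Existing guarantees either deteriorate quickly with the number of steps or measure the error relative to the stationary distribution. We show that neither restriction is needed. Every $n\times n$ stochastic matrix $P$ has a stochastic reweighting $\tilde P$ with $O(n\varepsilon^{-2}\log^{14}(nK))$ nonzero entries whose powers approximate $P,P^2,\dots,P^K$ simultaneously, between all sets of starting and ending nodes. No assumption is made on degrees, weights, reversibility or mixing. One sample thus preserves global PageRank in $\ell_1$ norm, and all significant personalized PageRank values in relative error, for every damping factor up to $1-1/\mathrm{poly}(n)$. The sample is produced in polynomial time by adaptive sampling along cycles, and its size is optimal up to the logarithmic factor. We also prove that relative spectral error for all powers can require $\Omega(n^{4/3})$ entries.

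**Keywords** PageRank · Adaptive sampling · Matrix powers · Directed graph sparsification

## 1 Introduction

PageRank scores a page by how often a random surfer visits it. The surfer starts from a prescribed distribution and follows links for a random number of steps. The scores therefore depend on the transient behavior of the walk, which on a directed graph may have little to do with its stationary distribution.

Liu, Li and Cheng [13] proposed sampling the entries of the transition matrix $P$ and running power iteration on the sample. They reduced the error in PageRank to the error in the powers $P^k$, but their bound for the latter grows exponentially with $k$. This leaves a basic question: *how many links of an arbitrary directed graph must be kept to reproduce its random walk at every length?*

We show that a nearly linear number suffices. Write $A(S,T)=\sum_{s\in S,\,y\in T}A(s,y)$. We construct a stochastic matrix $\tilde P$ on $n\varepsilon^{-2}\,\mathrm{polylog}(nK)$ of the original links such that

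$$\Big|\sqrt{\tilde P^k(S,T)}-\sqrt{P^k(S,T)}\Big|\le\varepsilon\sqrt{|S|+|T|}$$

for all node sets $S,T$ and all $k\le K$. Up to logarithms, this is the accuracy of $\varepsilon^{-2}$ independent walks from every node. Those walks take $nK/\varepsilon^2$ steps in total, and known spectral sparsifiers also lead to a size linear in $K$. Our size is polylogarithmic in $K$.

There are two obstacles. A link may carry a negligible share of the long-run traffic and still be essential at one particular time. We detect such links through the entropy produced on them, whose total is only logarithmic in $K$. Also, a walk can use the same sampled link many times, so an unbiased sample has biased powers. Bounding this bias is the main part of the proof.

Section 2 reviews earlier work. Section 3 describes the sampling method, and Section 4 analyzes its error. Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the Appendix.

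## 2 Related work

### 2.1 PageRank and matrix powers

Let $P$ be a row-stochastic $n\times n$ matrix, $n\ge2$. Its positive entries are called *links*, and distributions are row vectors. For a damping factor $c\in[0,1)$, the personalized PageRank matrix is

$$\Pi_c(P)=(1-c)\sum_{k\ge0}c^kP^k .$$

The PageRank vector with personalization $v$ is $v\Pi_c(P)$. Global PageRank is the case $v=\nu$, the uniform distribution.

### 2.2 Element-wise sampling and Monte Carlo methods

Achlioptas and McSherry [1] bounded the spectral error of sampling matrix entries independently. Building on this, [13] studies *direct* sampling, which estimates $P^k$ by $\tilde P^k$, and *adaptive* sampling, which uses a product $\tilde P_1\cdots\tilde P_k$ of different samples. Both bounds stated there contain the factor $\|P\|_F^k$. For an unweighted graph with $N$ links, $\|P\|_F^2\ge n^2/N$.

Monte Carlo methods store the outcomes of independent walks from each node [10]. Their accuracy does not depend on the walk length, but serving every length up to $K$ multiplies the storage by $K$.

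### 2.3 Directed spectral sparsification

Cohen et al. [7] extended spectral sparsification to Eulerian graphs, and Peng et al. [14] obtained the optimal size $O(n/\varepsilon^2)$. Unit-circle approximation [2] and singular value approximation [3] are stable under powering, and Anand [4] gave smaller sparsifiers of the second kind. The closest results to ours are [3, 4].

For a general chain, these notions measure error in the Euclidean norm weighted by the stationary distribution. This does not control a walk started elsewhere. For example, let half of the nodes form a complete graph, and let the other half link only to one node of it. A good bounded-degree expander approximates the stationary flow on the complete graph. Yet from the uniform start it puts half of the mass on a bounded number of nodes at time 2. One can apply [3] to the discounted flow of Sect. 3.2 instead, but passing to the $\ell_1$ norm then loses a factor $\sqrt K$, which gives a size of order $nK/\varepsilon^2$.

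We borrow several tools:

- rescaling a directed graph by a PageRank vector [6];
- updates along short alternating cycles of low effective resistance [5, 15];
- small multiplicative steps controlled by a logarithmic potential [12].

The comparison of entropy with the energy of a square root is classical [9], and our weighted energy estimate is in the spirit of Davies' method [8]. The new ingredients are the time-dependent sampling score and the bias bound of Lemma 3.

## 3 Sampling method for the transition matrix

### 3.1 Approximation criterion

Call two stochastic matrices $\tilde A$ and $A$ **$\varepsilon$-close** if

$$\Big|\sqrt{\tilde A(S,T)}-\sqrt{A(S,T)}\Big|\le\varepsilon\sqrt{|S|+|T|}\qquad\text{for all }S,T. \tag{1}$$

Closeness obeys the triangle inequality. It holds whenever every row of $\tilde A-A$ has $\ell_1$ norm at most $\varepsilon^2$. It also implies the usual accuracy requirements for PageRank.

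**Lemma 1** *If $\tilde A$ and $A$ are $\varepsilon$-close, then*

(a) $|\tilde A(s,y)-A(s,y)|\le3\varepsilon\sqrt{A(s,y)}+2\varepsilon^2$ *for all $s,y$;*

(b) $\|\nu\tilde A-\nu A\|_1\le6\varepsilon$;

(c) $|x(\tilde A-A)g|\le8\varepsilon(1+\ln n)\big(\|x\|_2\|g\|_2+\|x\|_1\|g\|_\infty\big)$ *for all real vectors $x,g$.*

### 3.2 Flows, cycles and scores

Fix an integer $K\ge2$ and $n^{-1/2}\le\varepsilon<1$. For smaller $\varepsilon$ we can afford to keep all of $P$. Put

$$\rho=1-\frac1K,\qquad m=\mathbf 1^{\top}(I-\rho P)^{-1},\qquad \zeta=\frac{\varepsilon^2}{nK},\qquad \Lambda=1+\ln\frac2\zeta,\qquad \ell=2\lceil\log_2 2n\rceil .$$

Then $\rho^K\ge1/4$, $m_u\ge1$, $\sum_um_u=nK$, $\ell=O(\Lambda)$ and $\Lambda=O(\log nK)$.

A nonnegative matrix $R$ is *admissible* if it is supported on the links of $P$, has row sums $\rho$, and satisfies $m=\mathbf 1^\top+mR$. For instance, $\rho P$ is admissible.

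We view $R$ as an undirected bipartite graph with a left and a right copy of each node. A link $e=(u,w)$ joins the left copy of $u$ to the right copy of $w$ and has *flow* $F_e=m_uR(u,w)$. The flows sum to $\rho m_u$ at the left copy of $u$ and to $m_w-1$ at the right copy of $w$.

Let $\gamma$ be a simple cycle in this graph. Give its links alternating signs $\chi_e=\pm1$, let $F_\gamma=\min_{e\in\gamma}F_e$, and define

$$E_\gamma(u,w)=\chi_eF_\gamma/m_u\qquad\text{for }e=(u,w)\in\gamma,$$

with zeros elsewhere. Then $R+xE_\gamma$ is admissible for $|x|\le1$.

We now decide which cycles are safe to perturb. For a starting node $s$, set

$$f_t^s(u)=\frac{R^t(s,u)}{m_u}+\zeta,\qquad \phi(x)=x+\frac x\Lambda\Big(1+\ln\frac2x\Big),\qquad a^s_t=\sqrt{\phi(f^s_t)},$$

$$h^s_t(e)=F_e\big(a^s_t(u)-a^s_{t+1}(w)\big)^2,\qquad h^s(\gamma)=\sum_{t=0}^{K-1}\sum_{e\in\gamma}h^s_t(e).$$

Thus $h_t^s(e)$ measures how much the density of the walk changes across $e$ at time $t$.

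Let $\lambda_e$ be $F_e$ times the effective resistance across $e$, with the flows as conductances. We use two standard facts [16]: $\sum_e\lambda_e\le2n$, and every function $\Gamma$ on the bipartite graph satisfies

$$F_e\big(\Gamma(u)-\Gamma(w)\big)^2\le\lambda_e\sum_{e'=(u',w')}F_{e'}\big(\Gamma(u')-\Gamma(w')\big)^2. \tag{2}$$

The score of a cycle is

$$\operatorname{score}(\gamma)=\sum_sh^s(\gamma)+\Lambda\sum_{e\in\gamma}\lambda_e .$$

A link is *active* if $F_e>\theta:=1/(4n^2K)$. From now on, $N$ denotes the number of active links.

```
Algorithm 1: Cycle_Selection(R)
  Among the active links, find link-disjoint cycles of length
    at most ℓ that cover all but at most 4n of them;
  Compute the score of each cycle for the current R;
  Return the cycles whose score is at most twice the average
```

**Lemma 2** *If $R$ is admissible and $N\ge8n$, Algorithm 1 returns at least $N/(4\ell)$ cycles, each of score at most $136\,n\ell\Lambda/N$.*

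### 3.3 Adaptive cycle sampling

For a sufficiently large absolute constant $C_0$, set

$$N_*=\frac{C_0\,n\Lambda^{14}}{\varepsilon^2},\qquad \eta=\frac1{C_0(nK)^{10}},\qquad U_*=\frac{250\Lambda}{\sqrt{N_*}}.$$

Algorithm 2 perturbs safe cycles until most flows have become negligible.

```
Algorithm 2: Adaptive Cycle Sampling
  Input: stochastic matrix P; horizon K; accuracy ε
  Output: sparse stochastic matrix P̃
  R ← ρP;  U ← 0;
  while N > N* do
      U ← U + η² N^(−3/2);  if U > U* then report failure and stop;
      draw γ uniformly from Cycle_Selection(R);
      draw ξ uniformly from {−1, +1};
      R ← R + ξ η E_γ;
  end
  Delete the inactive links and rescale each row to sum 1
```

The sampling is adaptive because the scores are recomputed after every step. The output is a single matrix, used as in direct sampling.

## 4 Theoretical analysis of cycle sampling

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$ independent of $C_0$.

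### 4.1 Error of one sampling step

Fix $1\le k\le K$, a nonempty set $S$ and a set $T$. Define

$$Z(R)=\sqrt{R^k(S,T)+\varepsilon^2|S|}.$$

Let $Z'_\gamma$ and $Z''_\gamma$ be the first two derivatives of $x\mapsto Z(R+xE_\gamma)$ at $0$. They govern the variance and the bias of a step.

**Lemma 3** *Let $R$ be admissible. For any family of link-disjoint cycles of length at most $\ell$ and score at most $\delta\le\varepsilon^2$,*

$$\sum_\gamma(Z'_\gamma)^2\lesssim\Lambda^2\delta,\qquad \sum_\gamma|Z''_\gamma|\lesssim\Lambda^4\sqrt{\delta|S|}.$$

Neither bound depends on the number of cycles, and the walk length enters only through $\Lambda$.

### 4.2 Error of matrix powers

Summing over the steps gives our main result.

**Theorem 4** *Let $P$ be any $n\times n$ stochastic matrix, $K\ge2$ and $0<\varepsilon<1$. There is a stochastic matrix $\tilde P$, supported on*

$$O\big(n\varepsilon^{-2}\log^{14}(nK)\big)$$

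*links of $P$, such that $\tilde P^k$ is $\varepsilon$-close to $P^k$ for every $0\le k\le K$. Given any distribution $v$, we can also require*

$$\|v\tilde P^k-vP^k\|_1\le\varepsilon\qquad(0\le k\le K).$$

*Such a matrix can be found with probability at least $2/3$ using $\mathrm{poly}(n,K)$ operations on real numbers.*

The distribution $v$ must be given in advance. An $\ell_1$ guarantee for every $v$ would force a constant fraction of the complete graph to be kept, already at $k=1$.

If the chain mixes, the horizon can be removed.

**Theorem 5** *Suppose $\|xP^\tau\|_1\le\frac12\|x\|_1$ for every $x$ with zero sum. Then some stochastic $\tilde P$, supported on $O(n\varepsilon^{-2}\log^{18}(n\tau))$ links of $P$, has $\tilde P^k$ $\varepsilon$-close to $P^k$ for all $k\ge0$.*

### 4.3 Error of PageRank approximation

**Theorem 6** *Let $\tilde P$ be as in Theorem 4, and let $(p_k)_{k\ge0}$ be a probability distribution with $\sum_{k>K}p_k\le\varepsilon^2$. Then $\sum_kp_k\tilde P^k$ is $\sqrt2\varepsilon$-close to $\sum_kp_kP^k$. In particular, for all damping factors $c\le1-2\ln(1/\varepsilon)/K$ and all nodes $s,y$,*

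$$\|\nu\Pi_c(\tilde P)-\nu\Pi_c(P)\|_1\le9\varepsilon,\qquad \Big|\sqrt{\Pi_c(\tilde P)(s,y)}-\sqrt{\Pi_c(P)(s,y)}\Big|\le2\varepsilon .$$

So two pages keep their order in a personalized ranking whenever the square roots of their scores differ by more than $4\varepsilon$. A score $p\ge\varepsilon^2$ has relative error $O(\varepsilon/\sqrt p)$. Poisson weights give the same conclusions for heat kernels. The sample does not have to be redrawn when the weights change.

## 5 Lower bounds

### 5.1 Sample size

The size in Theorem 4 is optimal up to the logarithmic factor.

**Theorem 7** *If all entries of $P$ equal $1/n$, every stochastic matrix $\varepsilon$-close to $P$ has at least $n/(4\varepsilon^2+2/n)$ nonzero entries.*

### 5.2 Relative spectral error

In [13, Sect. 4.3], an estimate of $P^k$ is judged by its spectral error divided by $\|P^k\|_2$. No nearly linear sample can meet this criterion on all graphs, whether the sampling is direct or adaptive.

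**Theorem 8** *For every integer $q\ge2$ there is an unweighted directed graph on $n=2q^3+q$ nodes with the following property. Let $\tilde P_1,\tilde P_2,\dots$ be real matrices supported on its links, possibly all equal. If $\tilde P_1$ has fewer than $q^4/2=\Omega(n^{4/3})$ nonzero entries, then for some $k\le q+1$,*

$$\|\tilde P_1\cdots\tilde P_k-P^k\|_2>0.4\,\|P^k\|_2 .$$

## 6 Conclusion

Every Markov chain has a reweighting on nearly linearly many of its links that reproduces its transition probabilities, in the sense of (1), for polynomially many steps. This determines, up to logarithms, how far a transition matrix can be thinned under that criterion.

The result concerns sample size. Algorithm 2 is far slower than one PageRank computation, and we report no experiments. We have not optimized the exponent 14. It remains open whether the sample can be found in nearly linear time, and whether the dependence on $\log K$ can be removed without a mixing assumption.

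## 7 Appendix

### Proof of Lemma 1

Part (a) is (1) for singletons. Since $A(S,T)$ and $\tilde A(S,T)$ are at most $|S|$,

$$|(\tilde A-A)(S,T)|\le2\varepsilon\sqrt{|S|(|S|+|T|)}\le2\varepsilon\big(|S|+\sqrt{|S||T|}\big). \tag{3}$$

Taking $S$ to be all nodes in the first inequality gives (b), as $4\sqrt2<6$.

For (c), first let $x,g\ge0$. Apply (3) to $S=\{x>\alpha\}$ and $T=\{g>\beta\}$, and integrate over $\alpha>0$ and $0<\beta<\|g\|_\infty$. With the coordinates of $x$ in decreasing order,

$$\int_0^\infty|\{x>\alpha\}|^{1/2}d\alpha=\sum_ix_i\big(\sqrt i-\sqrt{i-1}\big)\le\|x\|_2\sqrt{1+\ln n},$$

and likewise for $g$. This gives (c) with 2 in place of 8. Splitting $x$ and $g$ by sign finishes the proof. □

### Proof of Lemma 2

Fix $s$, drop it from the notation, and write $\omega_t=\phi(f_t)=a_t^2$. All values of $f_t$ lie in $[\zeta,2]$. On this interval,

$$x\le\phi(x)\le2x,\qquad 1\le\phi'(x)\le\phi(x)/x. \tag{4}$$

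Hence $z\mapsto\sqrt{\phi(z^2)}$ is increasing and $\sqrt2$-Lipschitz. Together with $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, this yields

$$\phi(y)+\phi'(y)(x-y)-\phi(x)=\frac{x\ln(x/y)-x+y}{\Lambda}\ge\frac{\big(\sqrt{\phi(x)}-\sqrt{\phi(y)}\big)^2}{2\Lambda}. \tag{5}$$

Admissibility gives $m_wf_{t+1}(w)=\sum_uF_{uw}f_t(u)+\zeta$ and $m_w=\sum_uF_{uw}+1$. Take $y=f_{t+1}(w)$ in (5), and sum over $x=f_t(u)$ with weights $F_{uw}$ and $x=\zeta$ with weight 1. The linear terms cancel, so

$$J_{t+1}(w):=m_w\omega_{t+1}(w)-\sum_uF_{uw}\omega_t(u)\ \ge\ \frac1{2\Lambda}\sum_uh_t(u,w). \tag{6}$$

Writing $m\omega_t$ for the entrywise product, we have $m\omega_{t+1}=(m\omega_t)R+J_{t+1}$. Therefore $\sum_{t<k}J_{t+1}R^{k-t-1}\le m\omega_k$ entrywise. By (4), (6) and $\zeta\sum_um_u=\varepsilon^2$, every vector $b$ with entries in $[0,1]$ satisfies

$$\sum_{t<k}\sum_{e=(u,w)}h_t(e)\,(R^{k-t-1}b)(w)\le4\Lambda\big((R^kb)(s)+\varepsilon^2\big). \tag{7}$$

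With $b=\mathbf 1$ and $k=K$, the bound $\rho^K\ge1/4$ gives

$$\sum_{t<K}\sum_eh_t(e)\le32\Lambda. \tag{8}$$

Thus the scores of link-disjoint cycles sum to at most $34n\Lambda$.

The cycles are found as in [5]. Delete a vertex of degree at most 2 whenever one exists. Otherwise, breadth-first search finds a cycle of length at most $\ell$, whose links we remove. At most $4n$ links are lost through vertex deletions, so we obtain at least $N/(2\ell)$ cycles. Markov's inequality completes the proof. □

### Proof of Lemma 3

Fix a starting node $s$ until Step 5, and keep the notation of the preceding proof. A link is always written $e=(u,w)$.

For a sequence of vectors $G_0,\dots,G_k$ and a time $t$, put $\nabla_eG=G_t(u)-G_{t+1}(w)$. When $t$ is fixed, we regard $G$ as a function on the bipartite graph, equal to $G_t$ on the left and $G_{t+1}$ on the right. The same convention applies to $a$. Let

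$$g_t=R^{k-t}\mathbf 1_T,\qquad G^\gamma_t=\sum_{j=t}^{k-1}R^{j-t}E_\gamma g_{j+1},\qquad \sigma_j(w)=\sqrt{R^j(w,T)+\varepsilon^2}.$$

Then $G_t^\gamma$ is the derivative of $R^{k-t}\mathbf 1_T$ in direction $E_\gamma$. The first two derivatives of $R^k(s,T)$ are

$$y'_{s,\gamma}=\sum_{t<k}(R^tE_\gamma g_{t+1})(s),\qquad y''_{s,\gamma}=2\sum_{t<k}(R^tE_\gamma G^\gamma_{t+1})(s).$$

**Step 1: an energy inequality.** For any sequence $G$, define

$$\mathcal E_t(e;G)=F_e\,\omega_t(u)(\nabla_eG)^2+\frac{h_t(e)}{2\Lambda}G_{t+1}(w)^2 .$$

Omitting $t$ means summing over $t<k$. Replacing $e$ by $\gamma$ means summing over the cycle, and omitting $e$ means summing over all links. Expanding the square gives

$$2m_uG_t(u)(G_t-RG_{t+1})(u)=\sum_wF_{uw}(\nabla_{uw}G)^2+(2-\rho)m_uG_t(u)^2-\sum_wF_{uw}G_{t+1}(w)^2 .$$

Multiply by $\omega_t(u)$ and sum over $u$ and $t$. Using $2-\rho\ge1$ and (6), the sum telescopes to

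$$\mathcal E(G)\le\sum_um_u\omega_k(u)G_k(u)^2+2\sum_{t<k}\sum_um_u\omega_t(u)G_t(u)\,(G_t-RG_{t+1})(u). \tag{9}$$

Since $g_t=Rg_{t+1}$, it follows that

$$\mathcal E(g)\le2\sigma_k(s)^2. \tag{10}$$

**Step 2: the first derivative.** Fix $t$ and $\gamma$. Let $u_*$ minimize $a_t$, and hence $f_t$, among the left vertices of $\gamma$. Put $a_*=a_t(u_*)$ and $D=\sum_{e\in\gamma}|\nabla_ea|$. For every left vertex $u$ of $\gamma$,

$$0\le a(u)-a_*\le D,\qquad F_\gamma D^2\le\ell\,h_t(\gamma), \tag{11}$$

where $h_t(\gamma)=\sum_{e\in\gamma}h_t(e)$. The signs $\chi_e$ cancel at each vertex of the cycle. So for any function $\psi$ and any sequence $G$,

$$\sum_um_u\psi(u)(E_\gamma G_{t+1})(u)=-F_\gamma\sum_{e\in\gamma}\chi_e\big(\psi(u)-\psi(u_*)\big)\nabla_eG. \tag{12}$$

Take $\psi=f_t-\zeta$. By (4), $0\le f_t(u)-f_t(u_*)\le a(u)^2-a_*^2$, and therefore

$$|(R^tE_\gamma G_{t+1})(s)|\le2F_\gamma\sum_{e\in\gamma}(a(u)-a_*)\,|a(u)\nabla_eG|. \tag{13}$$

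With $G=g$, (11) and Cauchy–Schwarz give

$$|y'_{s,\gamma}|\le2\ell\sqrt{h^s(\gamma)\,\mathcal E(\gamma;g)}. \tag{14}$$

Inequalities (10) and (14) hold for every starting node and every length up to $K$. Applying them with start $w$ and length $k-t-1$, and using $h^w(\gamma)\le\delta$, we get

$$|G^\gamma_{t+1}(w)|\le3\ell\sqrt\delta\,\sigma_{k-t-1}(w). \tag{15}$$

**Step 3: the energy of the first derivative.** In this step and the next, $G=G^\gamma$ and $\Gamma=aG$. Fix $t$. On every link, $\nabla_e\Gamma=a(u)\nabla_eG+G(w)\nabla_ea$. Put $b_e=|a(u)\nabla_eG|+|G(w)\nabla_ea|$. Then

$$|\nabla_e\Gamma|\le b_e,\qquad F_eb_e^2\le3\Lambda\,\mathcal E_t(e;G). \tag{16}$$

Let $B=\sum_{e\in\gamma}b_e$, so that $\Gamma$ varies by at most $B$ on $\gamma$.

Across a link $e'=(u',w')$, the ratio of the smaller value of $a$ to the larger is at least $1-|\nabla_{e'}a|/a(w')$. Multiplying ratios along the cycle from a left vertex $u$ to $u_*$ gives

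$$1-\frac{a_*}{a(u)}\le\min\Big\{1,\ \sum_{e'\in\gamma}\frac{|\nabla_{e'}a|}{a(w')}\Big\}.$$

Also $|\Gamma(u_*)|\le B+\min_{e'\in\gamma}|\Gamma(w')|$. Hence

$$|\Gamma(u_*)|\Big(1-\frac{a_*}{a(u)}\Big)\le B+\sum_{e'\in\gamma}|G(w')\nabla_{e'}a|\le2B .$$

For $\psi=\omega_tG_t=a\Gamma$ we conclude that

$$|\psi(u)-\psi(u_*)|\le a(u)|\Gamma(u)-\Gamma(u_*)|+(a(u)-a_*)|\Gamma(u_*)|\le3a(u)B .$$

Now $G_k=0$ and $G_t-RG_{t+1}=E_\gamma g_{t+1}$. Combining (9), (12) and (16) with Cauchy–Schwarz,

$$\mathcal E(G)\le6\sum_{t<k}\sqrt{3\Lambda\ell\,\mathcal E_t(G)}\,\sqrt{\ell\,\mathcal E_t(\gamma;g)} .$$

A further application of Cauchy–Schwarz gives

$$\mathcal E(G^\gamma)\le108\,\ell^2\Lambda\,\mathcal E(\gamma;g). \tag{17}$$

**Step 4: the second derivative.** Fix $t$, and put

$$W=\sum_{e\in\gamma}|\nabla_e\Gamma|,\qquad V=\max_{e\in\gamma}\,(\nabla_ea)^2|G(w)| .$$

We claim that every $e\in\gamma$ satisfies

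$$(a(u)-a_*)\,|G(w)\nabla_ea|\le DW+2\ell V. \tag{18}$$

If $a(u)\le2|\nabla_ea|$, the left side is at most $2V$.

Otherwise, $a(w)\ge a(u)/2\ge|\nabla_ea|$. Let $\kappa$ be the maximum of $(\nabla_{e'}a)^2/a(w')$ over $e'\in\gamma$, attained at a link with right end $w^\circ$. Across each link of $\gamma$, the function $\sqrt a$ changes by at most $\sqrt\kappa$. Any two vertices of $\gamma$ are at most $\ell/2$ links apart, so $a(u)-a_*\le\ell\sqrt{\kappa\,a(u)}$. Moreover $|\nabla_ea|\le\sqrt{\kappa\,a(w)}$. The number

$$\beta=(a(u)-a_*)\,|\nabla_ea|/a(w)$$

therefore satisfies both $\beta\le D$ and $\beta\le\sqrt2\,\ell\kappa$. The left side of (18) equals

$$\beta|\Gamma(w)|\le\beta W+\beta|\Gamma(w^\circ)|\le DW+\sqrt2\,\ell\,\kappa\,a(w^\circ)|G(w^\circ)|\le DW+2\ell V,$$

which proves the claim.

Substitute $a(u)\nabla_eG=\nabla_e\Gamma-G(w)\nabla_ea$ in (13) and use (18):

$$|(R^tE_\gamma G_{t+1})(s)|\le4\ell F_\gamma DW+4\ell^2\sum_{e\in\gamma}h_t(e)|G_{t+1}(w)|. \tag{19}$$

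Consider the first term. By (2), (16) and $\Lambda\sum_{e\in\gamma}\lambda_e\le\delta$, we have $F_\gamma W^2\le3\ell\delta\,\mathcal E_t(G)$. With (11) and (17), this gives

$$\sum_{t<k}F_\gamma DW\le\ell\sqrt{3\delta\,h^s(\gamma)\,\mathcal E(G^\gamma)}\le18\ell^2\sqrt{\delta\Lambda\,h^s(\gamma)\,\mathcal E(\gamma;g)} .$$

The cycles are link-disjoint. By (8), (10) and Cauchy–Schwarz, the sum over $\gamma$ is at most $144\,\ell^2\Lambda\sqrt\delta\,\sigma_k(s)$.

For the second term, (7) with $b=\mathbf 1_T$ and (8) give

$$\sum_{t<k}\sum_eh_t(e)\,\sigma_{k-t-1}(w)^2\le36\Lambda\,\sigma_k(s)^2 .$$

Hence (15), (8) and Cauchy–Schwarz yield

$$\sum_\gamma\sum_{t<k}\sum_{e\in\gamma}h_t(e)|G^\gamma_{t+1}(w)|\le102\,\ell\Lambda\sqrt\delta\,\sigma_k(s).$$

Inserting both estimates in (19), we obtain

$$\sum_\gamma|y''_{s,\gamma}|\lesssim\Lambda^4\sqrt\delta\,\sigma_k(s). \tag{20}$$

**Step 5: summing over starting nodes.** Let $Y'_\gamma$ and $Y''_\gamma$ be the sums of $y'_{s,\gamma}$ and $y''_{s,\gamma}$ over $s\in S$. Write $\mathcal E^s$ for the energy with start $s$, and note that $Z^2=\sum_{s\in S}\sigma_k(s)^2$.

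By (14) and $\sum_sh^s(\gamma)\le\delta$, we have $(Y'_\gamma)^2\le4\ell^2\delta\sum_{s\in S}\mathcal E^s(\gamma;g)$. So (10) and (20) imply

$$\sum_\gamma(Y'_\gamma)^2\le8\ell^2\delta Z^2,\qquad \sum_\gamma|Y''_\gamma|\lesssim\Lambda^4\sqrt{\delta|S|}\,Z .$$

Finally,

$$Z'_\gamma=\frac{Y'_\gamma}{2Z},\qquad Z''_\gamma=\frac{Y''_\gamma}{2Z}-\frac{(Y'_\gamma)^2}{4Z^3}.$$

Since $Z\ge\varepsilon\ge\sqrt\delta$, both assertions follow. □

### Proof of Theorem 4

We show that Algorithm 2 achieves $9\varepsilon$-closeness. Running it with $\varepsilon/9$ then proves the first assertion.

**Termination.** Inactive links are never changed, so $N$ never increases. Consider the process without the failure test, and let

$$\Phi=\sum_{e\text{ active}}\ln(2F_e/\theta).$$

Since $F_e\le nK$, we have $0\le\Phi\le3\Lambda N$. Averaged over the sign $\xi$, a step changes the sum over the previously active links by

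$$\frac12\sum_{e\in\gamma}\ln\big(1-\eta^2F_\gamma^2/F_e^2\big)\le-\eta^2/2 .$$

A newly inactive link has flow at least $\theta/2$, so dropping its term cannot increase $\Phi$. From a state with $N$ active links, the expected number of remaining steps is therefore at most $6\Lambda N/\eta^2$.

The steps with $2^iN_*<N\le2^{i+1}N_*$ thus contribute at most $12\Lambda(2^iN_*)^{-1/2}$ to the expected final value of $U$. The sum over $i\ge0$ is at most $41\Lambda/\sqrt{N_*}$. By Markov's inequality, failure has probability less than $1/6$.

With the failure test in place, the executed steps always satisfy

$$\sum\eta^2N^{-3/2}\le U_*\le1 . \tag{21}$$

In particular, there are at most $n^3/\eta^2$ steps, each taking $\mathrm{poly}(n,K)$ operations.

**Bias.** Fix $k,S,T$ as in Sect. 4.1. For $|x|\le1$, the matrices $R+xE_\gamma$ and $E_\gamma$ have absolute row sums at most 1. So the $i$th derivative of $(R+xE_\gamma)^k(S,T)$ is at most $nK^i$ in absolute value. Since $Z\ge n^{-1/2}$, the first three derivatives of $Z(R+xE_\gamma)$ are $O(n^6K^3)$. One step changes $Z$ by

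$$\xi\eta Z'_\gamma+\tfrac12\eta^2Z''_\gamma+O(\eta^3n^6K^3).$$

By Lemma 2, the cycle is uniform among $\Omega(N/\Lambda)$ cycles of score at most $\delta\lesssim n\Lambda^2/N$. Here $\delta\le\varepsilon^2$ because $N>N_*$. By Lemma 3, the conditional mean of the increment has absolute value

$$\lesssim\eta^2N^{-3/2}\Lambda^6\sqrt{n|S|}+\eta^3n^6K^3 .$$

By (21), these bounds sum to

$$\lesssim\Lambda^7\sqrt{n|S|/N_*}+\eta n^9K^3\lesssim\varepsilon\sqrt{|S|/C_0}.$$

This is at most $\varepsilon\sqrt{|S|}$ for large $C_0$.

**Fluctuation.** The same lemmas bound the conditional second moment of the increment by

$$O\big(\eta^2n\Lambda^5N^{-2}+\eta^4n^{12}K^6\big)=O\big(\eta^2n\Lambda^5N^{-2}\big).$$

By (21), the conditional variances sum to at most some $V_0\lesssim n\Lambda^6/N_*\le\varepsilon^2/(C_0\Lambda)$. The centered increments are bounded by some $b_0\lesssim\eta n^6K^3$.

Freedman's inequality [11] states that a martingale with these bounds deviates by $x$ or more with probability at most $2\exp(-x^2/(2V_0+2b_0x))$. Take $x=2\varepsilon\sqrt{|S|+|T|}$. Then $b_0x\lesssim\varepsilon^2/(C_0\Lambda)$, so for large $C_0$ the probability is at most $(nK)^{-10(|S|+|T|)}$.

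There are at most $(2n)^i$ pairs with $|S|+|T|=i$. A union bound over $k,S,T$ therefore costs less than $1/6$. With probability at least $2/3$, the algorithm does not fail and its final $R$ satisfies

$$|Z(R)-Z(\rho P)|\le3\varepsilon\sqrt{|S|+|T|}\qquad\text{for all }k,S,T .$$

**Rounding.** We have $0\le Z(R)-\sqrt{R^k(S,T)}\le\varepsilon\sqrt{|S|}$ and $\rho^{-k/2}\le2$. So the stochastic matrix $Q=R/\rho$ has $Q^k$ $8\varepsilon$-close to $P^k$.

An inactive entry of $Q$ is at most $2\theta$. Deleting these entries and rescaling changes each row by at most $4n\theta=1/(nK)$ in $\ell_1$ norm. By telescoping, each row of the $k$th power changes by at most $1/n\le\varepsilon^2$. This gives $9\varepsilon$-closeness with at most $N_*$ links.

**A prescribed start.** Add $n$ new nodes, each with row $v$ and no incoming links. Apply the first assertion with horizon $K+1$ and accuracy $\varepsilon/12$. Let $\tilde P$ be the restriction of the result to the old nodes, and let $\tilde v$ be the average of its new rows.

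The first inequality of (3), with $S$ the set of new nodes, gives $\|\tilde v\tilde P^k-vP^k\|_1\le\varepsilon/2$ for $0\le k\le K$. The case $k=0$ reads $\|\tilde v-v\|_1\le\varepsilon/2$. The triangle inequality finishes the proof. □

### Proof of Theorem 5

We may assume $\varepsilon\ge n^{-1/2}$. Put

$$r=\lceil\log_2(4\sqrt n)\rceil,\qquad \beta=\frac1{20r},\qquad t_0=\tau\lceil\log_2(1/\beta)\rceil,\qquad K=rt_0\lceil\log_2(32/\varepsilon^2)\rceil .$$

Apply Theorem 4 with accuracy $\min\{\varepsilon/4,\ \beta/(8+8\ln n)\}$. The size is as stated. We first show that $\tilde P$ mixes.

By Lemma 1(c) and convex duality, $x(\tilde P^{t_0}-P^{t_0})$ is the sum of a vector of $\ell_2$ norm at most $\beta\|x\|_2$ and a vector of $\ell_1$ norm at most $\beta\|x\|_1$. If $x$ has zero sum, then also $\|xP^{t_0}\|_1\le\beta\|x\|_1$. Add $xP^{t_0}$ to the second vector and subtract from each vector its mean. This writes $x\tilde P^{t_0}=x'+z$, where both parts have zero sum and

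$$\|x'\|_2\le\beta\|x\|_2,\qquad \|z\|_1\le4\beta\|x\|_1,\qquad \|x'\|_1\le(1+4\beta)\|x\|_1 .$$

Iterate on $x'$, for $r$ rounds in all. Since $\tilde P$ does not increase $\ell_1$ norms,

$$\|x\tilde P^{rt_0}\|_1\le\big(\sqrt n\,\beta^r+(1+4\beta)^r-1\big)\|x\|_1\le\tfrac12\|x\|_1 .$$

Thus both $\tilde P^K$ and $P^K$ contract zero-sum vectors by the factor $\varepsilon^2/32$. For $k>K$, each row of $\tilde P^k-\tilde P^K=(\tilde P^{k-K}-I)\tilde P^K$ has $\ell_1$ norm at most $\varepsilon^2/16$, and the same holds for $P$. Consecutive matrices in the list $\tilde P^k,\tilde P^K,P^K,P^k$ are therefore $\varepsilon/4$-close. □

### Proof of Theorem 6

The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is jointly convex. At $(\tilde P^k(S,T),P^k(S,T))$ it is at most $\varepsilon^2(|S|+|T|)$ for $k\le K$, and at most $|S|$ for every $k$. Jensen's inequality gives the first assertion.

For $p_k=(1-c)c^k$, the tail is $c^{K+1}\le\varepsilon^2$. The two displayed bounds then follow from Lemma 1(b) and from (1) for singletons. □

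### Proof of Theorem 7

Let $T$ be the support of row $s$, and let $d=|T|\ge1$. Then (1) gives $1-\sqrt{d/n}\le\varepsilon\sqrt{2d}$. Hence

$$d\ge\big(\sqrt2\varepsilon+n^{-1/2}\big)^{-2}\ge\frac1{4\varepsilon^2+2/n}.\qquad\square$$

### Proof of Theorem 8

Build $q$ disjoint rings. Ring $i$ has a hub $z_i$ and layers $L_{i,1},\dots,L_{i,q}$ of $q$ nodes each. For $j\ge2$, a perfect matching leads from $L_{i,j}$ to $L_{i,j-1}$. All nodes of $L_{i,1}$ link to $z_i$, and $z_i$ links to all nodes of $L_{i,q}$. Add $q^3$ sources, each linking to every node of $L_{1,1}\cup\dots\cup L_{q,q}$.

Let $2\le k\le q+1$. After $k$ steps from a source, the walk has mass $1/q$ at $z_{k-1}$. In each other ring, it has mass $1/q$ spread uniformly over one layer. So each source row of $P^k$ has squared norm at most $2/q^2$, and the block of source rows has squared spectral norm at most $2q$.

The remaining block of rows has row sums 1 and column sums at most $q$, so its squared spectral norm is at most $q$. Hence $\|P^k\|_2^2\le3q$.

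There are $q^4$ source–ring pairs. So for some $i$, more than $q^3/2$ sources have no link into ring $i$ in $\tilde P_1$. For $k=i+1$, each of them has entry $0$ in column $z_i$ of $\tilde P_1\cdots\tilde P_k$, and entry $1/q$ in $P^k$. This column of the error has norm greater than

$$\sqrt{q/2}\ \ge\ \|P^k\|_2/\sqrt6\ >\ 0.4\,\|P^k\|_2 .\qquad\square$$
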